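# Monotone Missing Data: When Identifiable Graphs Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

Without monotone missingness, all missing data DAGs with an identifiable full law share one identifying formula. Two such graphs that fit the same observed data law therefore lead to the same conclusions. We ask whether this remains true when response indicators have monotonic relationships, and show that it does if and only if these relationships arrange the variables in consecutive waves. With only three variables, two identifiable graphs can fit exactly and yet place a probability near opposite ends of its assumption-free bounds. For every ordering of the response indicators, we construct a saturated model whose identifying formula is valid for all identifiable graphs that follow the ordering. Monotone missingness at random and the no self-censoring model are its extreme cases. We determine exactly which parts of the ordering must be known. Finally, we show that for almost every law of an identifiable graph, any identifiable graph that fits but gives a wrong answer has strictly more parameters.

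## 1 Introduction

Many studies combine several forms of missing data. A cohort may suffer from permanent dropout while a separate questionnaire is returned by only some of its members. A second measurement may be offered only to those who completed the first, while other measurements are offered to everyone. In such studies, some pairs of response indicators have a monotonic relationship and others do not.

Graphical models express assumptions about missingness variable by variable (Mohan et al., 2013), and there is an extensive theory of identification for a given graph (e.g., Bhattacharya et al., 2020; Guo and Nabi, 2026). In practice, the graph is seldom known. Under nonmonotone missingness, a result of Nabi et al. (2020) limits the harm: every graph with an identifiable full law defines a submodel of the no self-censoring model of Shpitser (2016) and Sadinle and Reiter (2017), which is itself identified. It is enough to believe that *some* identifiable graph is correct.

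Tikka and Karvanen (2025) showed that monotonic relationships can both create and destroy identifiability in a given graph. They also observed that the formula of Nabi et al. (2020) breaks down under these relationships. This raises a question that, to our knowledge, has not been studied. Is there a replacement formula that serves all identifiable graphs, or can two identifiable graphs fit the same data and contradict each other?

We answer this question for every system of monotonic relationships. A common formula exists only when the variables are collected in waves, each of which must be complete before the next can begin. In all other cases, something must be known about the order in which the response indicators are generated. The information that is necessary and sufficient is the relative order of every two indicators with different prerequisites. When this information is unavailable, choosing the smallest identifiable graph that fits still gives the correct answer outside a null set.

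Section 2 sets up the notation, and Section 3 states the problem and relates it to earlier results. Section 4 gives the identifying formula for a known ordering. Section 5 shows when identifiable graphs disagree, and Section 6 considers parsimony. Section 7 contains a discussion. Proofs are given in Appendices A–C.

## 2 Notation and Definitions

The *data variables* are the fully observed variables $\mathbf O$ and the partially observed variables $X^{(1)}_1,\dots,X^{(1)}_n$. Each has a fixed finite state space with at least two values, and $x$ denotes a joint value of all of them. The response indicator $R_v$ equals 1 when $X^{(1)}_v$ is observed and 0 otherwise.

A *missing data DAG* (m-DAG) $\mathcal G$ is a DAG on the data variables and the indicators, with no edge from an indicator to a data variable. We omit the deterministic proxy variables. We write $D_v$ for the indices of the indicators that are parents of $R_v$, and $P_v$ for the indices of the data variables, fully or partially observed, that are parents of $R_v$.

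As in Tikka and Karvanen (2025), an edge $R_u\to R_v$ may be marked as monotone, meaning that $R_u\ge R_v$. We write $u\prec v$ if a directed path of marked edges leads from $R_u$ to $R_v$, and call this partial order the *monotone order*. The *prerequisites* of $v$ are $\operatorname{pred}(v)=\{u:u\prec v\}$. For an index set $E$, we write ${\downarrow}E=\{u:u\preceq v\text{ for some }v\in E\}$. The sets of minimal and maximal elements of $E$ are $\min E$ and $\max E$.

We identify a response pattern $r$ with its set $U=\{v:r_v=0\}$ of missing variables. The pattern is *admissible* if $u\in U$ and $u\prec v$ imply $v\in U$. An index $v$ is *open* in $U$ if none of its prerequisites is missing, and *closed* otherwise. Thus the open indices are the observed ones together with $\min U$. We represent the *full law* and the *observed data law* by

$$
w_U(x)=p(x,r),\qquad f_U(x_{-U})=\sum_{x_U}w_U(x),
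$$

respectively. The *target law* is $p(x)=\sum_U w_U(x)$.

All laws are assumed to be strictly positive on admissible patterns and zero elsewhere. The support of the observed data law then determines $\prec$. Graphs that fit the same observed data law have the same monotone order, so we keep $\prec$ fixed.

An *ordering* $\sigma$ is a linear order of $\{1,\dots,n\}$ that extends $\prec$. A graph *follows* $\sigma$ if all edges between its indicators point forward in $\sigma$. Every m-DAG follows at least one ordering.

## 3 Identifiability and Agreement in Missing Data Models

The model $\mathcal M(\mathcal G)$ consists of the full laws that factorize according to $\mathcal G$. A closed indicator is zero with certainty, so these laws have the form

$$
w_U(x)=p(x)\prod_{v\text{ open in }U}\pi_v(r_v\mid r_{D_v},x_{P_v}), \tag{1}
$$

where the kernels $\pi_v$ are strictly positive and $p(x)$ factorizes according to the subgraph on the data variables. The graph *fits* an observed data law if some member of $\mathcal M(\mathcal G)$ induces it. We call $\mathcal G$ *identifiable* if its full law is identifiable, that is, if this member is always unique.

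**Definition 1.** A family of m-DAGs *agrees on the full law* if any two laws in the union of their models that have the same observed data law are equal. It *agrees on the target law* if any two such laws have the same target law.

Agreement means that a single identifying formula is valid for the whole family. It cannot be expected of arbitrary missing data models (Molenberghs et al., 2008), but it is known for identifiable m-DAGs in two cases.

If there are no monotonic relationships, Nabi et al. (2020) showed that every identifiable m-DAG satisfies the no self-censoring restrictions: each $R_v$ is independent of $X^{(1)}_v$ given all other variables. If $\prec$ is a total order, an identifiable graph cannot have an edge $X^{(1)}_j\to R_i$ with $i\preceq j$ (Tikka and Karvanen, 2025). The data are then missing at random (MAR), which identifies the full law (Molenberghs et al., 1998).

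These two answers do not come from one known formula. Sadinle and Reiter (2017, Section 6) apply no self-censoring to dropout and obtain a restriction on the odds of adjacent dropout times that differs from MAR. The recursion of Phung et al. (2025) tolerates unsupported patterns, but it also builds on the no self-censoring restrictions. Identifiable monotone graphs may violate those restrictions.

The following structures will describe the identifiable graphs.

**Definition 2.** A *self-censoring path* is an edge $X^{(1)}_j\to R_i$ with $i\preceq j$. An *extended colluder* is a structure $X^{(1)}_j\to R_i\leftarrow R_k$ with $k\preceq j$ and $k\not\prec i$. An m-DAG is *unobstructed* if it contains neither.

The first structure is due to Tikka and Karvanen (2025). Without monotonic relationships, the second is the colluder of Bhattacharya et al. (2020).

## 4 Agreement Gained from an Ordering

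We use the two graphs of Table 1 as a running example. Both are unobstructed.

| Graph | Shared edges | Further edges | Ordering |
|---|---|---|---|
| $\mathcal G_1$ | $R_1\overset{\ge}{\to}R_2$, $\;X^{(1)}_1\to X^{(1)}_2$, $\;X^{(1)}_1\to R_2$ | $R_2\to R_3$ | $(1,2,3)$ |
| $\mathcal G_2$ | as above | $X^{(1)}_1\to R_3$, $\;R_3\to R_1$, $\;R_3\to R_2$ | $(3,1,2)$ |

*Table 1: Two m-DAGs in which $R_1\ge R_2$ is the only monotonic relationship.*

In $\mathcal G_1$, two neighboring patterns have the probabilities

$$
\begin{aligned}
w_{\{1,2\}}(x)&=p(x)\,\pi_1(0)\,\pi_3(1\mid r_2=0),\\
w_{\{2\}}(x)&=p(x)\,\pi_1(1)\,\pi_2(0\mid r_1=1,x_1)\,\pi_3(1\mid r_2=0).
\end{aligned}
$$

Their ratio depends on the missing value $x_1$, so no self-censoring fails. The cause is that observing the first variable opens the second and brings in the factor $\pi_2$. Once that factor is divided out, the ratio is constant.

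The general construction divides out all such factors. Fix an ordering $\sigma$. For an admissible pattern $W$ and $v\in\min W$, let

$$
h_v(W,x)=p(R_v=0\mid x,\ \text{the indicators before $v$ in $\sigma$ are as in }W).
$$

Let $U\neq\emptyset$ be admissible and $S\subseteq\min U$. Then $U\setminus S$ is admissible, and the indices newly opened by observing $S$ are

$$
B(U,S)=\min(U\setminus S)\setminus\min U .
$$

Define

$$
\widetilde w_{U,S}(x)=\frac{w_{U\setminus S}(x)}{\prod_{v\in B(U,S)}h_v(U\setminus S,x)},
\qquad
K_U(x)=\prod_{\emptyset\ne S\subseteq\min U}\widetilde w_{U,S}(x)^{(-1)^{|S|+1}}. \tag{2}
$$

**Definition 3.** The model $\mathcal N_\sigma$ consists of the full laws for which $w_U(x)/K_U(x)$ does not depend on $x_U$ for any nonempty admissible $U$.

We order the patterns lexicographically: $W\lhd U$ if the $\sigma$-first index at which they differ belongs to $U$.

**Theorem 1.** *Let $\sigma$ be an ordering.*

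*(i) Every observed data law $f$ is induced by exactly one member $\Phi_\sigma(f)$ of $\mathcal N_\sigma$. It is computed in the order $\lhd$ by*

$$
w_\emptyset=f_\emptyset,\qquad w_U(x)=f_U(x_{-U})\,\frac{K_U(x)}{\sum_{x'_U}K_U(x_{-U},x'_U)}. \tag{3}
$$

*(ii) If $\mathcal G$ is unobstructed and follows $\sigma$, then $\mathcal M(\mathcal G)\subseteq\mathcal N_\sigma$.*

Part (i) says that $\mathcal N_\sigma$ is nonparametrically saturated in the sense of Robins (1997). Part (ii) says that (3) can be used without knowing any edge of the graph beyond what $\prec$ and $\sigma$ imply. As a by-product, we obtain a description of the identifiable graphs.

**Corollary 1.** *An m-DAG is identifiable if and only if it is unobstructed.*

For instance, the graph with $R_1\ge R_2$ and $X^{(1)}_2\to R_3\leftarrow R_1$ is not identifiable. For the full law, self-censoring paths are therefore not the only obstruction created by monotonicity, contrary to a hypothesis of Tikka and Karvanen (2025).

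The formula does not use all of the ordering. Call two indices *twins* if they have the same prerequisites. Call two orderings *equivalent* if every pair that they order differently is a pair of twins.

**Theorem 2.** *If $\sigma$ and $\tau$ are equivalent, then $\mathcal N_\sigma=\mathcal N_\tau$ and $\Phi_\sigma=\Phi_\tau$.*

We say that $\prec$ *consists of waves* if the indices can be partitioned into $V_1,\dots,V_m$ so that $u\prec v$ exactly when $u$ lies in an earlier wave than $v$. In this case all orderings are equivalent, and $\mathcal N_\sigma$ has a simple form.

A pattern $U$ then consists of a set $A\subseteq V_t$ and all later waves. The quantity $\widetilde w_{U,S}(x)$ is the probability of $x$ jointly with the event that the earlier waves are complete and exactly $A\setminus S$ is missing from $V_t$. Hence $\log(w_U/K_U)$ is the log-linear interaction of the indicators in $A$ within wave $t$. Definition 3 therefore says that, once a wave is reached, its response pattern does not depend on the variables of later waves and satisfies no self-censoring within the wave. This is a blockwise assumption in the spirit of Sadinle and Reiter (2018). A single wave gives the no self-censoring model, and waves of size one give MAR.

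## 5 Agreement Lost under Monotonicity

The monotone order of Table 1 does not consist of waves. In an application, $X^{(1)}_1$ and $X^{(1)}_2$ could be health measurements at two visits, with the second visit offered only to those who attended the first. The variable $X^{(1)}_3$ could come from a questionnaire mailed to everyone. According to $\mathcal G_1$, attending the second visit prompts people to return the questionnaire. According to $\mathcal G_2$, health affects whether the questionnaire is returned, and returning it prompts attendance.

Take any $p\in\mathcal M(\mathcal G_1)$. Let $q$ equal $p$ when $R_1=1$, and otherwise put

$$
q(x,R_1=0,R_2=0,r_3)=p(R_1=0,r_3)\,p(x_1\mid R_1=1,r_3)\,p(x_2\mid x_1)\,p(x_3).
$$

The two laws have the same observed data law. Under $q$, the variable $X^{(1)}_1$ is independent of $R_1$ given $R_3$, and hence $q\in\mathcal M(\mathcal G_2)$.

Suppose that $X^{(1)}_1$ is binary, and write $m(r_3)=p(X^{(1)}_1=1\mid R_1=1,r_3)$. Since $X^{(1)}_1$ is independent of $R_1$ under $p$,

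$$
\begin{aligned}
&q(X^{(1)}_1=1)-p(X^{(1)}_1=1)\\
&\quad=p(R_1=0)\,\bigl[p(R_3=1\mid R_1=0)-p(R_3=1\mid R_1=1)\bigr]\,\bigl[m(1)-m(0)\bigr].
\end{aligned}
$$

This is nonzero whenever the edges $X^{(1)}_1\to R_2$ and $R_2\to R_3$ both have an effect. Thus $\mathcal G_2$ fits every observed data law of $\mathcal G_1$ and almost always gives a different target law.

The difference can approach the largest that the data allow. Choose

$$
p(X^{(1)}_1=1)=\delta,\qquad p(R_2=x_1\mid R_1=1,x_1)=\delta^2,\qquad p(R_3\neq r_2\mid r_2)=\delta^2 .
$$

As $\delta\to0$, we have $m(0)\to1$ and $p(R_3=0\mid R_1=0)\to1$. The probability of $X^{(1)}_1=1$ tends to $0$ under $\mathcal G_1$ and to $p(R_1=0)$ under $\mathcal G_2$. These are the limits of the lower and upper bounds that hold without any assumption on the missingness.

Disagreement occurs whenever Theorem 2 does not exclude it.

**Theorem 3.** *Let $\sigma$ and $\tau$ be orderings that are not equivalent. There are identifiable m-DAGs $\mathcal G$ and $\mathcal H$ that follow $\sigma$ and $\tau$, respectively, and laws $p\in\mathcal M(\mathcal G)$ and $q\in\mathcal M(\mathcal H)$ that have the same observed data law but different marginal distributions for some partially observed variable.*

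Together, Theorems 1–3 answer our question. In the next statement, $\Sigma$ is the set of orderings that background knowledge leaves possible.

**Corollary 2.** *For a nonempty set $\Sigma$ of orderings, consider the identifiable m-DAGs that follow some member of $\Sigma$. The following are equivalent.*

1. *These graphs agree on the full law.*
2. *These graphs agree on the target law.*
3. *Any two indices with different prerequisites have the same relative order in all members of $\Sigma$.*

*In particular, the family of all identifiable m-DAGs with monotone order $\prec$ agrees on either law if and only if $\prec$ consists of waves.*

Without waves, the number of competing answers can be very large.

**Corollary 3.** *For any observed data law, the identifiable m-DAGs that fit it yield at most $n!$ full laws. For $n=3k$ and one fully observed variable with $k^2$ values, $k\ge2$, there is an observed data law for which they yield at least $(k!)^2$ target laws.*

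The largest possible number of answers is thus $2^{\Theta(n\log n)}$, compared with one under nonmonotone missingness.

## 6 Agreement Regained by Parsimony

In the running example, the misleading graph $\mathcal G_2$ has more parameters than $\mathcal G_1$, and it fits observed data laws that $\mathcal G_1$ does not. It would be worse if two identifiable graphs could fit exactly the same observed data laws and still disagree, since neither fit nor model size could then separate them. This cannot happen.

**Theorem 4.** *If two identifiable m-DAGs $\mathcal G$ and $\mathcal H$ fit the same set of observed data laws, then $\mathcal M(\mathcal G)=\mathcal M(\mathcal H)$.*

Let $\dim(\mathcal G)$ be the number of free conditional probabilities in (1), including those of the target law. For $\pi_v$, we count only the values of $r_{D_v}$ that occur in admissible patterns in which $v$ is open.

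**Corollary 4.** *Let $\mathcal G$ be identifiable. For Lebesgue-almost every value of its parameters, the corresponding full law $p$ has the following property. Every identifiable $\mathcal H$ that fits the observed data law of $p$ satisfies $\dim(\mathcal H)\ge\dim(\mathcal G)$, and if equality holds, then $\mathcal H$ yields the full law $p$.*

Selecting an identifiable graph of least dimension among those that fit is therefore almost always correct, even if nothing is known about the ordering. Outside the case of waves, the exceptional set cannot be removed for all graphs, because by Theorem 3 no rule is correct for every law.

## 7 Discussion

Under nonmonotone missingness, the assumption that some identifiable graph is correct already determines the answer. We showed that this property survives monotonicity exactly for designs that consist of waves. It fails in a setting as ordinary as permanent dropout combined with one separately collected variable.

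The additional information needed is often available from the study protocol. If the indicators are generated at known times, formula (3) applies without further knowledge of the edges. If the timing is uncertain, evaluating (3) for one ordering from each plausible equivalence class gives a finite sensitivity analysis. It contains the answer of every identifiable graph that follows a plausible ordering and fits the data.

Theorem 1 places no restriction on the target law, so hidden common causes of the data variables are allowed. We did not consider hidden causes of the indicators, infinite state spaces, or graphs in which only the target law is identifiable. Corollary 4 concerns population distributions, and the finite-sample behavior of model selection remains to be studied. It would also be useful to have a graphical criterion for the agreement of two given graphs.

## Appendix A. Proofs for Section 4

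The following notation is used in all appendices. For each data variable $j$, fix a strictly positive distribution $\nu_j$ and a function $\xi_j(x_j)\in\{-1,1\}$ with mean zero under $\nu_j$. Let $\nu$ be the product of the $\nu_j$. Let $p_0$ be the full law with target law $\nu$ in which every open indicator is a fair coin. It belongs to the model of every m-DAG with monotone order $\prec$. Write $s_v=2r_v-1$ and $\omega_v=\prod_{u\prec v}r_u$, so that $\omega_v=1$ exactly when $v$ is open.

Two laws $p$ and $q$ have the same observed data law if and only if, in each admissible pattern, $p/p_0$ and $q/p_0$ have the same $\nu$-average over the missing coordinates.

**Proof of Theorem 1.** (i) We first show that $K_U$ depends only on the functions $w_W$ with $W\lhd U$. Let $\emptyset\neq S\subseteq\min U$. Clearly $U\setminus S\lhd U$.

If $v\in B(U,S)$, then $v$ has a prerequisite in $S$, so some member of $S$ precedes $v$ in $\sigma$. The probability $h_v(U\setminus S,x)$ is a ratio of sums of terms $w_W(x)$ in which $W$ coincides with $U\setminus S$ before $v$. For each such $W$, the first index at which $W$ and $U$ differ is the first member of $S$. Hence $W\lhd U$.

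If $w_U/K_U$ does not depend on $x_U$, summing over $x_U$ shows that it equals $f_U/\sum_{x_U}K_U$. This gives (3), and uniqueness follows by induction along $\lhd$. Conversely, for any $f$, the recursion (3) defines positive functions with $\sum_{x_U}w_U=f_U$. They form a full law that induces $f$ and satisfies Definition 3.

(ii) Let $p\in\mathcal M(\mathcal G)$. Since $\mathcal G$ follows $\sigma$, the probability $h_v(W,x)$ equals the factor $\pi_v(0\mid r_{D_v},x_{P_v})$ of pattern $W$ in (1).

Fix $U\neq\emptyset$, put $A=\min U$, and let $r^S$ be the indicator vector of the pattern $U\setminus S$. The indices open in $U\setminus S$ are those open in $U$ together with $B(U,S)$. Therefore

$$
\widetilde w_{U,S}(x)=p(x)\prod_{v\text{ open in }U}\pi_v(r^S_v\mid r^S_{D_v},x_{P_v})\qquad\text{for all }S\subseteq A .
$$

Since $\widetilde w_{U,\emptyset}=w_U$ and $A\neq\emptyset$, the factor $p(x)$ cancels from $w_U/K_U$, leaving

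$$
\frac{w_U}{K_U}=\prod_{v\text{ open in }U}F_v,\qquad
F_v=\prod_{S\subseteq A}\pi_v(r^S_v\mid r^S_{D_v},x_{P_v})^{(-1)^{|S|}}.
$$

If some $k\in A$ lies outside $D_v\cup\{v\}$, then the terms for $S$ and $S\cup\{k\}$ cancel for each $S\not\ni k$, and $F_v=1$.

Otherwise $A\subseteq D_v\cup\{v\}$. Suppose that $j\in P_v\cap U$, and choose $k\in A$ with $k\preceq j$. If $k=v$, there is a self-censoring path. If $k\in D_v$, then $k\not\prec v$, because $k$ is missing and $v$ is open, so there is an extended colluder. Both are excluded, and thus $P_v\cap U=\emptyset$.

In either case, $F_v$ does not depend on $x_U$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 1. For necessity, we modify $p_0$ within $\mathcal M(\mathcal G)$ without changing its observed data law.

The case of a self-censoring path $X^{(1)}_j\to R_i$, $i\preceq j$, is due to Tikka and Karvanen (2025), and we include a short construction. Multiply the target law by $1+\xi_j/4$ and set $\pi_i(1\mid\cdot)=1/(2+\xi_j/2)$. The ratio of the new law to $p_0$ is $1$ if $r_i=1$. It is $1+\xi_j/4$ if $i$ is closed, and $1+\xi_j/2$ if $i$ is open and $r_i=0$. In the last two cases $X^{(1)}_j$ is missing, so the ratio averages to 1.

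For an extended colluder $X^{(1)}_j\to R_i\leftarrow R_k$, set

$$
\pi_i(r_i\mid\cdot)=\tfrac12\bigl(1+(1-r_k)s_i\xi_j/2\bigr).
$$

The ratio to $p_0$ is $1+\omega_i(1-r_k)s_i\xi_j/2$. It averages to 1 because $r_k=0$ implies $r_j=0$. It differs from 1 in the pattern $\{v:k\preceq v\}$, in which $i$ is open because $k\not\prec i$. ∎

**Proof of Theorem 2.** If $\sigma\ne\tau$, some pair $u,v$ that is adjacent in $\sigma$ is ordered differently by $\tau$. These indices are twins and hence incomparable. Swapping them gives an ordering that is equivalent to $\tau$ and differs from it on fewer pairs. It therefore suffices to show that such a swap leaves (2) unchanged.

The swap does not affect $h_y$ for $y\notin\{u,v\}$. An index belongs to $B(U,S)$ exactly when it is closed in $U$ and open in $U\setminus S$. This depends only on its prerequisites, so $B(U,S)$ contains both twins or neither. If it contains both, then $h_uh_v$ is the conditional probability of $R_u=R_v=0$ given $x$ and the indicators preceding the pair. This is the same before and after the swap. ∎

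## Appendix B. Proofs for Section 5

The construction uses parity functions, a standard device in nonidentifiability proofs (e.g., Shpitser and Pearl, 2006).

**Proof of Theorem 3.** Choose indices $b,c$ that are not twins and that $\sigma$ and $\tau$ order differently. They are incomparable. Name them so that

$$
Q=\operatorname{pred}(b)\setminus\operatorname{pred}(c)\neq\emptyset .
$$

The statement is symmetric in $\sigma$ and $\tau$, so we may assume that $b$ precedes $c$ in $\sigma$. Every $m\in Q$ is incomparable with $c$. List $Q$ as $m_1,\dots,m_\ell$ in the order $\tau$, and put

$$
Y=\prod_{m\in Q}\xi_m,\qquad Z=\xi_c .
$$

*The graphs.* Both graphs have a complete DAG on the data variables. Their marked edges are the covering relations of $\prec$.

The graph $\mathcal G$ has the further edges $R_b\to R_c$ and $X^{(1)}_m\to R_c$ for $m\in Q$. It follows $\sigma$. The only indicator parent of $R_c$ that is not a prerequisite is $R_b$. Since $c\not\preceq m$ and $b\not\preceq m$ for $m\in Q$, the graph is unobstructed.

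The graph $\mathcal H$ has the following further edges, where not already present:

- $R_k\to R_b$ for $k\preceq c$;
- $X^{(1)}_m\to R_b$ and $X^{(1)}_c\to R_m$ for $m\in Q$;
- $R_{m_t}\to R_{m_{t'}}$ for $t<t'$.

It follows $\tau$. The edges $X^{(1)}_m\to R_b$ create no obstruction, because $k\preceq m$ implies $k\prec b$. Neither do the edges $X^{(1)}_c\to R_m$: every indicator parent of $R_m$ is a prerequisite of $m$ or lies in $Q$, and no member of $Q$ is $\preceq c$. By Corollary 1, both graphs are identifiable.

*The law $p$.* Take the target law $\nu\cdot(1+YZ/2)$ and the kernel $\pi_c=\frac12(1+s_bs_cY/2)$. All other open indicators are fair coins. Then $p\in\mathcal M(\mathcal G)$ and

$$
p/p_0=(1+YZ/2)(1+\omega_cs_bs_cY/2). \tag{4}
$$

*The law $q$.* Put

$$
\rho=1-Z/4,\qquad z_t=1-(1-2^{t-\ell})Z/4\quad(t=0,\dots,\ell).
$$

These functions are positive, have mean 1 under $\nu$, and satisfy $z_\ell=1$ and $z_t+\rho=2z_{t-1}$.

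Take the target law $\nu\cdot(1+YZ/2)z_0$ and the kernel $\pi_b=\frac12(1+\omega_cs_bs_cY/2)$. If $m_t$ is open and $m_1,\dots,m_{t-1}$ are all observed, let

$$
\pi_{m_t}(1\mid\cdot)=\frac{z_t}{2z_{t-1}},\qquad \pi_{m_t}(0\mid\cdot)=\frac{\rho}{2z_{t-1}}.
$$

In all remaining cases, open indicators are fair coins. Then $q\in\mathcal M(\mathcal H)$, and the factors telescope to

$$
q/p_0=(1+YZ/2)(1+\omega_b\omega_cs_bs_cY/2)\,g. \tag{5}
$$

Here $g=1$ if all of $Q$ is observed. If $m_t$ is the first missing member of $Q$, then $g=\rho$ when $m_t$ is open and $g=z_{t-1}$ when it is closed.

*The observed data laws coincide.* Suppose first that all of $Q$ is observed. Then $g=1$. Moreover, $\omega_b\omega_c=\omega_c$, because $\operatorname{pred}(b)\subseteq Q\cup\operatorname{pred}(c)$. So (4) and (5) are equal.

Suppose next that $m_t$ is the first missing member of $Q$. Then $\omega_b=0$ and $s_b=-1$. Averaging over $x_{m_t}$ makes $Y$ a fair sign, and turns (4) and (5) into

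$$
1-\omega_cs_cZ/4\qquad\text{and}\qquad g,
$$

respectively. If $r_c=0$, we also average over $x_c$, and both become 1. If $r_c=1$, the first expression is $\rho$. In that case, every prerequisite of $m_t$ lies in $\operatorname{pred}(c)\cup\{m_1,\dots,m_{t-1}\}$ and is observed. Hence $m_t$ is open and $g=\rho$ as well.

*The target laws differ.* We have $E_p[Z]=0$ and $E_q[Z]=-(1-2^{-\ell})/4$. Thus the marginal distributions of $X^{(1)}_c$ differ. ∎

**Proof of Corollary 2.** Statement 3 implies statement 1 by Corollary 1 and Theorems 1 and 2. Statement 1 implies statement 2, which implies statement 3 by Theorem 3.

An incomparable pair can be ordered either way by a linear extension. When $\Sigma$ contains all orderings, statement 3 therefore says that all incomparable pairs are twins. This holds for waves.

Conversely, suppose that all incomparable pairs are twins. Being twins is an equivalence relation whose classes contain no comparable pair, and members of different classes are comparable. Let $u\prec v$, and let $u'$ and $v'$ be in the classes of $u$ and $v$. Then $u\prec v'$. If $v'\prec u'$, we would also have $v'\prec u$, which is impossible. So $u'\prec v'$. The classes are thus linearly ordered and form waves. ∎

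**Proof of Corollary 3.** Every answer has the form $\Phi_\sigma(f)$, which gives the upper bound.

For the lower bound, take indices $a_i,b_i,c_i$ for $i=1,\dots,k$, with $a_i\prec b_i$ as the only relations. For each $(i,j)$, apply the construction of Theorem 3 with $b=b_i$, $c=c_j$ and $Q=\{a_i\}$. Call the resulting laws $p_{ij}$ and $q_{ij}$. Let $O$ be uniform on the pairs $(i,j)$.

For permutations $\alpha$ and $\beta$, consider the ordering

$$
a_1,\dots,a_k,\ b_{\alpha(1)},c_{\beta(1)},\ \dots,\ b_{\alpha(k)},c_{\beta(k)}.
$$

Given $O=(i,j)$, use $p_{ij}$ if $b_i$ precedes $c_j$, and $q_{ij}$ otherwise. The observed data law does not depend on $(\alpha,\beta)$.

The full law factorizes according to the union of the graphs used, with a common complete DAG on the data variables and with $O$ as a parent of every indicator. This graph follows the displayed ordering. The partially observed parents of indicators are among the $X^{(1)}_{a_i}$ and $X^{(1)}_{c_j}$. Their indices are minimal, and none points to its own indicator. The only child of $R_{a_i}$ is $R_{b_i}$, and $X^{(1)}_{c_j}$ points only to indicators that have no indicator parents. Hence the graph is unobstructed.

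Finally, $E[\xi_{c_j}\mid O=(i,j)]$ is zero exactly when $b_i$ precedes $c_j$. The target law therefore determines $(\alpha,\beta)$. ∎

## Appendix C. Proofs for Section 6

Let $\mathcal G$ be identifiable and follow $\sigma$. Its parameters range over an open set $\Theta_{\mathcal G}\subseteq\mathbb R^{\dim(\mathcal G)}$. The map $\phi_{\mathcal G}$ from parameters to observed data laws is polynomial.

For any observed data law $f$, let $\psi_{\mathcal G}(f)\in\Theta_{\mathcal G}$ collect the conditional probabilities of each vertex given its parents under $\Phi_\sigma(f)$. By Theorem 1, $\psi_{\mathcal G}$ is a rational map, smooth on all observed data laws under consideration, and $\psi_{\mathcal G}\circ\phi_{\mathcal G}$ is the identity. Consequently,

$$
\mathcal G\text{ fits }f\iff\phi_{\mathcal G}(\psi_{\mathcal G}(f))=f. \tag{6}
$$

The proof of Theorem 4 reads the structure of a graph from the scores of its observed data model at $p_0$. The "headed" sets below play a role similar to characteristic imsets (Studený et al., 2010). The blocks are analogous to the chain components of Andersson et al. (1997).

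**Proof of Theorem 4.** Let $\mathcal G$ follow $\sigma$ and $\mathcal H$ follow $\tau$. Superscripts indicate the graph where needed.

*Step 1: Spaces shared by the two graphs.* The map $\psi_{\mathcal H}\circ\phi_{\mathcal G}$ sends a smooth curve through the parameter of $p_0$ in $\Theta_{\mathcal G}$ to such a curve in $\Theta_{\mathcal H}$ with the same observed data laws. The same holds in the other direction. Hence the graphs have the same space of observed data scores at $p_0$.

By (1), the full data scores at $p_0$ are

$$
t(x)+\sum_v\omega_vs_v\,g_v(r_{D_v},x_{P_v}).
$$

The functions $g_v$ are arbitrary, and $t$ ranges over a linear space of functions with $\nu$-mean zero that contains every $\xi_j$. The observed data score is the $\nu$-average over the missing coordinates.

Averaging the observed data scores over all of $x$ gives the following space of functions of $r$:

$$
L=\operatorname{span}\{\omega_vs_v\,g(r_{D_v}):\ v\text{ and }g\text{ arbitrary}\}.
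$$

For a data variable $j$, we can instead multiply by $\xi_j$, average over $x$, and keep only the patterns in which $j$ is observed. On these patterns we obtain

$$
L_j=\operatorname{span}\bigl(\{1\}\cup\{\omega_vs_v\,g(r_{D_v}):\ j\in P_v,\ g\text{ arbitrary}\}\bigr).
$$

Thus $L$ and all $L_j$ are the same for $\mathcal G$ and $\mathcal H$.

*Step 2: Headed sets.* A *down-set* is an index set $J$ with $J={\downarrow}J$. The functions $e_J=\prod_{v\in J}(2r_v)$, indexed by down-sets, form a basis of the functions on admissible patterns. Indeed, the observed sets of admissible patterns are exactly the down-sets, and $e_J$ is nonzero exactly when the observed set contains $J$.

Call a down-set $J$ *headed* in $\mathcal G$ if there is $v\in\max J$ with $\max J\subseteq\{v\}\cup D_v$. Then $v$ is the $\sigma$-last element of $J$, and we write $v=\operatorname{top}^{\mathcal G}(J)$. The headed sets with top $v$ are exactly the sets ${\downarrow}(E\cup\{v\})$ with $E\subseteq D_v$. For such a set $J$, the function $\omega_vs_v\prod_{u\in E}r_u$ is a nonzero multiple of $e_J-e_{J\setminus\{v\}}$. Hence

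$$
L=\operatorname{span}\{e_J-e_{J\setminus\{\operatorname{top}(J)\}}:\ J\text{ headed}\}. \tag{7}
$$

Starting from a down-set $J$, delete the top for as long as the current set is headed. Call the result $\operatorname{root}(J)$. We have $e_J-e_{J'}\in L$ if and only if $J$ and $J'$ have the same root. One direction follows by telescoping. The other holds because the linear map $e_J\mapsto e_{\operatorname{root}(J)}$ annihilates (7).

So $L$ determines which down-sets share a root, and the root is the smallest set in its class. The two graphs therefore have the same root map. They also have the same headed sets, namely those with $J\ne\operatorname{root}(J)$.

*Step 3: The two tops of a headed set have the same data parents.* We claim that for every headed $J$,

$$
P^{\mathcal G}_{\operatorname{top}^{\mathcal G}(J)}=P^{\mathcal H}_{\operatorname{top}^{\mathcal H}(J)}. \tag{8}
$$

Fix a data variable $j$. Put $T={\downarrow}\{j\}$ if it is partially observed, and $T=\emptyset$ otherwise. On the patterns in which $j$ is observed, the functions $e_{J'}$ with $J'\supseteq T$ form a basis, and $e_J=2^{-|T\setminus J|}e_{J\cup T}$.

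In either graph, let $J$ be headed with top $v$, and suppose that $j\in P_v$. Then $v\notin T$, since there is no self-censoring path. Any other $k\in\max J$ satisfies $k\in D_v$ and $k\not\prec v$. So $k\notin T$, since there is no extended colluder. It follows that $J\cup T\ne T$ and

$$
J={\downarrow}\bigl(\max(J\cup T)\setminus T\bigr). \tag{9}
$$

The space $L_j$ is spanned by $e_T$ and the differences $e_{J\cup T}-e_{(J\cup T)\setminus\{v\}}$ for these $J$. Order the basis by the size of the index set, breaking ties in a fixed way. By (9), the spanning vectors have distinct leading terms. The leading terms of the nonzero members of $L_j$ are therefore exactly $e_T$ and these $e_{J\cup T}$.

Using (9) again, $L_j$ determines which headed sets have a top with parent $j$. This proves (8).

*Step 4: Blocks.* Call $u,v$ a *reversed pair* if $R_u\to R_v$ in one graph and $R_v\to R_u$ in the other. Such indices are incomparable. Define *blocks* as the connected components of the undirected graph on $\{1,\dots,n\}$ formed by the reversed pairs.

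Applying (8) to ${\downarrow}\{v\}$ gives $P_v^{\mathcal G}=P_v^{\mathcal H}$. Applying it to ${\downarrow}\{u,v\}$ for a reversed pair gives $P_u=P_v$. Thus all indicators in a block $C$ have the same data parents $P_C$ in both graphs. Also, the two tops of a headed set are equal or form a reversed pair, so they lie in the same block.

Let $J$ be headed with its tops in $C$. Delete $\mathcal G$-tops from $J$ for as long as the current set is headed and its top lies in $C$. Let $W^{\mathcal G}$ be the set of deleted indices, and define $W^{\mathcal H}$ likewise. We claim that

$$
W^{\mathcal G}=W^{\mathcal H}. \tag{10}
$$

The set $W^{\mathcal H}$ is a final segment of $J$ in the order $\tau$, lies in $C$, and is disjoint from $\operatorname{root}(J)$. Suppose that $I=J\setminus W^{\mathcal G}$ meets $W^{\mathcal H}$. Then $I\neq\operatorname{root}(J)=\operatorname{root}(I)$, so $I$ is headed. Its $\tau$-last element lies in $W^{\mathcal H}\subseteq C$, so both of its tops lie in $C$. This contradicts the stopping rule for $W^{\mathcal G}$. Hence $W^{\mathcal H}\subseteq W^{\mathcal G}$, and (10) follows by symmetry.

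*Step 5: The blocks have a common order.* For $v\in C$, let $\Gamma_v^{\mathcal G}={\downarrow}(D_v^{\mathcal G}\cup\{v\})$. This is the largest headed set with $\mathcal G$-top $v$. Define $\Gamma_v^{\mathcal H}$ likewise.

Apply (10) to $J=\Gamma_v^{\mathcal G}$, and call the deleted set $W$. In each graph, every $u\in W$ is deleted as the top of a headed set that contains $J\setminus C$. Therefore

$$
\Gamma_v^{\mathcal G}\setminus C\subseteq\Gamma_u^{\mathcal G}\cap\Gamma_u^{\mathcal H}\qquad\text{for all }u\in W. \tag{11}
$$

We have $v\in W$. Taking $u=v$ in (11) and then exchanging the graphs shows that $\Gamma_v^{\mathcal G}\setminus C=\Gamma_v^{\mathcal H}\setminus C$. Call this set $\Gamma_v^*$.

Suppose that $R_u\to R_v$ in $\mathcal G$ and $R_v\to R_u$ in $\mathcal H$. Then $u\in J$ and $u$ comes after $v$ in $\tau$. Since $W$ is a final segment of $J$ in $\tau$ and contains $v$, it contains $u$. So $\Gamma_v^*\subseteq\Gamma_u^*$ by (11), and equality holds by symmetry. Thus $\Gamma_v^*$ is the same for all $v\in C$.

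Any index outside $C$ that is a parent of a member of $C$, in either graph, lies in this common set. It therefore precedes every member of $C$ in $\sigma$. If we order the blocks by their $\sigma$-first elements, all edges between blocks point forward in both graphs.

*Step 6: Conclusion.* Let $\mu$ be a law of the indicators alone that factorizes according to the subgraph of $\mathcal G$ on the indicators. The product law $\nu\otimes\mu$ belongs to $\mathcal M(\mathcal G)$, so $\mathcal H$ fits its observed data law. It also belongs to $\mathcal N_\tau$, by Theorem 1(ii) applied to the graph with all $\tau$-forward edges between indicators and no other edges. Since $\mathcal M(\mathcal H)\subseteq\mathcal N_\tau$, uniqueness in Theorem 1(i) gives $\nu\otimes\mu\in\mathcal M(\mathcal H)$. Hence $\mu$ factorizes according to the subgraph of $\mathcal H$ on the indicators.

Now let $p\in\mathcal M(\mathcal G)$. By the preceding paragraph, for each fixed $x$, the law $p(r\mid x)$ factorizes according to the subgraph of $\mathcal H$ on the indicators. By Step 5, the factor of $v\in C$ in this factorization can be computed from

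$$
p(r_C\mid\text{indicators of earlier blocks},\,x).
$$

This conditional law is also the product of the $\mathcal G$-factors of the members of $C$. By Step 4, it depends on $x$ only through $x_{P_C}$. Thus $p(r\mid x)$ factorizes according to $\mathcal H$, including its dependence on $x$.

The proof of Theorem 1(ii) does not use the factorization of the target law, so $p\in\mathcal N_\tau$. Since $\mathcal H$ fits the observed data law of $p$, uniqueness gives $p\in\mathcal M(\mathcal H)$. The reverse inclusion follows by symmetry. ∎

**Proof of Corollary 4.** We use the null-set argument familiar from work on faithfulness (Meek, 1995). Let $\mathcal H$ be identifiable. By (6), the parameters $\theta\in\Theta_{\mathcal G}$ for which $\mathcal H$ fits $\phi_{\mathcal G}(\theta)$ form the zero set of a rational map. This set is either null or all of $\Theta_{\mathcal G}$.

There are finitely many graphs. Outside a null set of parameters, any identifiable $\mathcal H$ that fits $\phi_{\mathcal G}(\theta)$ therefore fits every observed data law of $\mathcal G$. For such an $\mathcal H$, the smooth map $\psi_{\mathcal H}\circ\phi_{\mathcal G}:\Theta_{\mathcal G}\to\Theta_{\mathcal H}$ has the smooth left inverse $\psi_{\mathcal G}\circ\phi_{\mathcal H}$. Its derivative is injective, so $\dim(\mathcal H)\ge\dim(\mathcal G)$.

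If the dimensions are equal, the image of this map is open. Then $\mathcal G$ fits $\phi_{\mathcal H}(\theta')$ for an open set of parameters $\theta'$, and hence for all $\theta'\in\Theta_{\mathcal H}$ by the same dichotomy. The graphs fit the same observed data laws, and Theorem 4 gives $\mathcal M(\mathcal H)=\mathcal M(\mathcal G)$. In particular, the full law that $\mathcal H$ yields is $p$. ∎
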